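# An asymptotically optimal semilocal convergence criterion for a multistep Steffensen-type method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-step frozen Steffensen-type method with parameter $\alpha$ in Banach spaces, under $\omega$-conditions on the divided differences. We prove a semilocal convergence theorem for every $k$ and $\alpha$, and deduce that two scalar inequalities guarantee convergence for all large $k$. For a family of concave moduli that covers Lipschitz, Hölder and nondifferentiable problems, these inequalities are also necessary, apart from the cases of equality. For constant moduli and $\alpha\notin(-1,0)$, we find the exact threshold for each $k$. For Lipschitz divided differences and $|\alpha|<2$, the convergence threshold approaches the threshold for the existence of a solution faster than any power of $1/k$.

**Keywords:** Steffensen-type methods, frozen divided differences, semilocal convergence, optimal criteria.

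**Mathematics Subject Classification:** 65J15, 65H10, 47J25.

## 1 Introduction

Let $F:D\subseteq X\to X$, where $X$ is a Banach space. Suppose that $F$ has a divided difference, that is, a map $[\cdot,\cdot;F]:D\times D\to L(X,X)$ with $[x,y;F](x-y)=F(x)-F(y)$. To solve $F(x)=0$ without derivatives, Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] consider the method

$$
\begin{aligned}
A_n&=[x_n,x_n+F(x_n);F],\\
x_n^{(1)}&=x_n+\alpha A_n^{-1}F(x_n),\\
x_n^{(j+1)}&=x_n^{(j)}-A_n^{-1}F(x_n^{(j)}),\qquad 1\le j<k,\\
x_{n+1}&=x_n^{(k)},\qquad n\ge0.
\end{aligned}\tag{1}
$$

One factorization serves for a whole cycle of $k$ substeps.

The main theorem of [1] is a semilocal convergence result for (1). Among other things, it requires $|1+\alpha|\,\|A_0^{-1}\|<1$, however close $x_0$ is to a solution. Its proof estimates only the first two cycles, and we shall see that its statement can fail when $\alpha\ne-1$. (Statements and labels from [1] refer to the manuscript version.)

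Other sufficient conditions for frozen and Steffensen-type schemes are given by Argyros and George [2, 3] and by Argyros and Deep [4]. The closest idea to ours appears in the predictor–corrector methods of Ezquerro, Hernández-Verón and their coauthors [5, 6]. There, an iteration with a fixed linear operator supplies a starting point for Steffensen's method. The first cycle of (1) plays a similar role. We also use Kantorovich's majorant principle [7], in the form with a variable Lipschitz constant presented by Korots and Zabreiko [8]. To our knowledge, no earlier criterion for the family (1) has been shown to be necessary.

Our aim is to determine how far the hypotheses on the divided differences can take the method. Section 2 gives a criterion for each $k$ and $\alpha$ (Theorem 1) and two inequalities that imply it for all large $k$ (Theorem 2). Section 3 proves that these inequalities cannot be relaxed for a family of concave moduli, except possibly to equalities (Theorem 3). Section 4 treats Lipschitz divided differences close to the existence threshold (Theorem 4). Section 5 contains the order of convergence and an application.

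We write $\bar U(v,\rho)$ for the closed ball with center $v$ and radius $\rho$, and $\hat x_0=x_0+F(x_0)$.

## 2 Semilocal convergence in Banach spaces

The *data* are numbers $\gamma,\eta,R>0$ and $\alpha\in\mathbb R$, and continuous functions $\omega_0,\omega:[0,\infty)^2\to[0,\infty)$ that are nondecreasing in each variable.

We first define some scalar sequences. Put $t_0=0$, $r_0=\eta$, $\beta_0=\gamma$ and $\varpi_0=\omega_0$. For $n\ge1$ put $\varpi_n=\omega$ and

$$\beta_n=\frac{\gamma}{1-\gamma\omega_0(t_n,t_n+\eta+r_n)}.$$

With $s_\vartheta=(1-\vartheta)s+\vartheta s'$, let

$$K_n(s,s')=\min\Big\{\varpi_n(s',s+r_n),\ \int_0^1\varpi_n(s_\vartheta,s_\vartheta+r_n)\,d\vartheta\Big\},$$

and define

$$
\begin{aligned}
s_{n,1}&=|\alpha|\beta_nr_n,\qquad \rho_{n,1}=|1+\alpha|r_n+K_n(0,s_{n,1})s_{n,1},\\
s_{n,j+1}&=\min\big\{\beta_n\big(r_n+K_n(0,s_{n,j})s_{n,j}\big),\ s_{n,j}+\beta_n\rho_{n,j}\big\},\\
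\rho_{n,j+1}&=\beta_nK_n(s_{n,j},s_{n,j+1})\rho_{n,j},\\
t_{n+1}&=t_n+s_{n,k},\qquad r_{n+1}=\rho_{n,k}.
\end{aligned}\tag{2}
$$

We use the following conditions.

**(H1)** $\Omega:=\bar U(x_0,R)\subseteq D$, $\hat x_0\in D$, $A_0$ is invertible, $\|A_0^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\eta$.

**(H2)** $\|[x,y;F]-A_0\|\le\omega_0(\|x-x_0\|,\|y-\hat x_0\|)$ for $x,y\in\Omega$.

**(H3)** $\|[x,y;F]-[u,v;F]\|\le\omega(\|x-u\|,\|y-v\|)$ for $x,y,u,v\in\Omega$.

**(H4)** The denominators of the $\beta_n$ are positive, $t_n+s_{n,j}\le R$ for $n\ge0$ and $1\le j\le k$, $t_n+r_n\le R$ for $n\ge1$, and $r_n\to0$.

Since $\omega(0,0)>0$ is allowed, $F$ need not be differentiable.

**Theorem 1.** *Let $k\ge1$ and assume (H1)–(H4). Then method (1) is well defined, stays in $\Omega$ and converges to a zero $x^*$ of $F$. Moreover, with $t_\infty=\lim t_n$,*

$$\|F(x_n)\|\le r_n,\qquad \|x_n-x^*\|\le t_\infty-t_n .$$

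**Proof.** Suppose that $\|x_n-x_0\|\le t_n$ and $\|F(x_n)\|\le r_n$, as is true for $n=0$. If $n\ge1$, then $x_n+F(x_n)\in\Omega$ and $\|A_n-A_0\|\le\omega_0(t_n,t_n+\eta+r_n)$. By the Banach lemma, $A_n$ is invertible and $\|A_n^{-1}\|\le\beta_n$.

For $u,v\in\Omega$, condition (H2) if $n=0$, or (H3) if $n\ge1$, gives

$$\|[v,u;F]-A_n\|\le\varpi_n(\|v-x_n\|,\|u-x_n\|+r_n).$$

We can apply this directly, or on each piece of a partition of the segment from $u$ to $v$, letting the mesh tend to zero. Hence, if $\|u-x_n\|\le s$ and $\|v-x_n\|\le s'$,

$$\|F(v)-F(u)-A_n(v-u)\|\le K_n(s,s')\|v-u\|.\tag{3}$$

Write $y_j=x_n^{(j)}$ and $E(y)=F(y)-F(x_n)-A_n(y-x_n)$. From (1),

$$
\begin{aligned}
F(y_1)&=(1+\alpha)F(x_n)+E(y_1),\\
y_{j+1}-x_n&=-A_n^{-1}\big(F(x_n)+E(y_j)\big),\\
F(y_{j+1})&=F(y_{j+1})-F(y_j)-A_n(y_{j+1}-y_j).
\end{aligned}
$$

Also $\|y_1-x_n\|\le s_{n,1}$ and $\|y_{j+1}-y_j\|\le\beta_n\|F(y_j)\|$. By (3) and induction on $j$, we obtain in turn $\|y_j-x_n\|\le s_{n,j}$, $y_j\in\Omega$ and $\|F(y_j)\|\le\rho_{n,j}$. The case $j=k$ completes the induction on $n$ and gives $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.

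The sequence $(t_n)$ is nondecreasing and bounded, so $(x_n)$ has a limit $x^*\in\Omega$ satisfying the error bound. By (H2), $F$ is Lipschitz on $\Omega$. Hence $F(x^*)=0$. □

The following test verifies (H4) by a finite computation.

**Lemma 1.** *Let $N\ge1$, or let $N=0$ and $\omega_0\le\omega$. Suppose that the inequalities in (H4) hold for $n<N$. Suppose also that, for some $\sigma>0$,*

$$b:=\gamma\omega_0(t_N+\sigma,t_N+\sigma+\eta+r_N)<1,\qquad q:=\beta\,\omega(\sigma,\sigma+r_N)<1,$$

$$\mu:=q^{k-1}(|1+\alpha|+|\alpha|q)<1,\qquad \Lambda\beta r_N\le(1-\mu)\sigma,\qquad t_N+\sigma+r_N\le R,$$

*where $\beta=\gamma/(1-b)$ and $\Lambda=\max\{|\alpha|,1/(1-q)\}$. Then (H4) holds and $t_\infty\le t_N+\sigma$. Moreover, $s_{n,j}\le\Lambda\beta r_n$ and $r_{n+1}\le\mu r_n$ for $n\ge N$.*

**Proof.** Suppose that $r_n\le\mu^{n-N}r_N$ and $t_n\le t_N+(1-\mu^{n-N})\sigma$, as is true for $n=N$. Then $\beta_n\le\beta$, and $\beta_nK_n\le q$ on $[0,\sigma]^2$. Since $|\alpha|\le\Lambda$ and $1+q\Lambda\le\Lambda$, induction on $j$ gives

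$$s_{n,j}\le\Lambda\beta r_n\le(1-\mu)\mu^{n-N}\sigma .$$

Consequently $\rho_{n,1}\le(|1+\alpha|+|\alpha|q)r_n$ and $\rho_{n,j+1}\le q\rho_{n,j}$. Thus $r_{n+1}\le\mu r_n$ and $t_n+s_{n,j}\le t_N+(1-\mu^{n+1-N})\sigma$. All the assertions follow by induction. □

We now give conditions that do not involve $k$, together with uniqueness. Define

$$\ell(t)=\omega_0(t,t+\eta),\qquad \psi(t)=\gamma\Big(\eta+\int_0^t\ell(s)\,ds\Big).$$

**(C1)** $\psi(T)<T$ for some $T$ with $|\alpha|\gamma\eta\le T\le R$.

**(C2)** $\gamma\big(\ell(t^*)+\omega(0,0)\big)<1$, where $t^*$ is the smallest fixed point of $\psi$.

The function $\psi$ is convex and $\psi(0)>0$. So (C1) implies that $t^*\in(0,T)$ exists, that $\psi(t)<t$ on $(t^*,T]$, and that $\gamma\ell(t^*)=\psi'(t^*)<1$. In particular, (C2) follows from (C1) when $\omega(0,0)=0$.

**Theorem 2.** *Assume (H1)–(H3) and (C1). Then $F$ has exactly one zero $x^*$ in $\bar U(x_0,T)$, and $\|x^*-x_0\|\le t^*$. If (C2) also holds, there is $k_0$, depending only on the data, such that for every $k\ge k_0$ Lemma 1 applies with $N=1$ and method (1) converges to $x^*$.*

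**Proof.** Let $S(x)=x-A_0^{-1}F(x)$. By (3), $\|S(x)-x_0\|\le\psi(\|x-x_0\|)$ on $\Omega$, and $S$ has Lipschitz constant $\gamma\ell(t^*)<1$ on $\bar U(x_0,t^*)$. So $S$ maps this ball into itself and has exactly one fixed point there. Any zero $x\in\bar U(x_0,T)$ satisfies $\|x-x_0\|\le\psi(\|x-x_0\|)$, and hence lies in that ball. This is the argument of [7, 8].

Let

$$u_1=|\alpha|\gamma\eta,\qquad u_{j+1}=\psi(u_j).\tag{4}$$

Then $u_j\le T$, and $u_j\to t^*$ monotonically. The numbers $s_{0,j}$ and $\rho_{0,j}$ do not depend on $k$, and they satisfy

$$s_{0,j}\le u_j,\qquad \rho_{0,j+1}\le\gamma\ell(\max\{u_j,u_{j+1}\})\,\rho_{0,j}.$$

Therefore, as $k\to\infty$, we have $\limsup t_1\le t^*$, and $r_1\to0$ geometrically.

By (C2), we can fix $\sigma>0$ such that $t^*+3\sigma\le T$ and

$$\gamma\omega_0(t^*+2\sigma,t^*+3\sigma+\eta)+\gamma\omega(\sigma,2\sigma)<1.$$

For large $k$ we have $t_1\le t^*+\sigma$ and $r_1\le\sigma$. Then, in Lemma 1, $b$ and $q$ are bounded away from $1$, while $\mu\to0$ and $r_1\to0$. So the lemma applies for large $k$. The limit given by Theorem 1 lies in $\bar U(x_0,T)$, and hence equals $x^*$. □

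**Remark 1.** In [1] it is also assumed that $\|[x,x_0;F]\|\le\theta$. We do not need this. When it is available, the proof of Theorem 1 allows $t_n+\eta+r_n$ to be replaced by $(1+\theta)t_n$ in $\beta_n$. With this change, Theorem 1 contains the theorem of [1] for $\alpha=-1$ and $k\ge2$, provided that condition (A.3) of [1] is read on a ball that contains the nodes $x_n+F(x_n)$.

Indeed, (A.5) and (A.6) of [1] then provide $\hat R$, $\hat\gamma<1$ and $\lambda<1$ such that

$$\hat\gamma\ge\max\{\gamma^2\omega_0(\gamma\eta,\eta),\ \gamma\omega_0(\hat R,\hat R+\eta)\},\qquad \lambda\ge\max\{\delta_0,\ \gamma_1\delta_0,\ \gamma_1\omega(2\hat R,2\hat R+\delta_0\eta)\},$$

$$\hat R=\Big(\gamma+\frac{\hat\gamma}{1-\hat\gamma}+\gamma_1\delta_0+\frac{\lambda}{1-\lambda}\Big)\eta,$$

where $\delta_0=\omega_0(\hat R,\hat R+\eta)\hat\gamma^{k-1}$ and $\gamma_1=\gamma/(1-\gamma\omega_0(\hat R,(1+\theta)\hat R))$. Induction in (2) gives $\gamma\rho_{0,j}\le\hat\gamma^j\eta$, $t_1\le(\gamma+\hat\gamma/(1-\hat\gamma))\eta$ and $r_1\le\delta_0\eta$. Each later substep multiplies the residual bound by at most $\lambda$, and $t_n+s_{n,j}\le t_1+\gamma_1\delta_0\eta/(1-\lambda)\le\hat R$. Thus (H4) holds with $R=\hat R+\eta$.

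## 3 Optimality of the conditions

Call the data *$k$-convergent* if, for every problem satisfying (H1)–(H3), all the points $x_n^{(j)}$ are defined and lie in $\Omega$, and $x_n$ converges to the zero of $F$ nearest to $x_0$. Here a problem consists of $X$, $F$, $x_0$ and a divided difference. By Theorem 2, (C1) and (C2) imply $k$-convergence for all large $k$.

We prove a converse for the moduli

$$\omega_0(s,t)=a_0+w(s+t),\qquad \omega(s,t)=a+2w\Big(\frac{s+t}2\Big),\qquad 0\le a_0\le a\le2a_0,\tag{5}$$

where $w$ is continuous, concave and nondecreasing, with $w(0)=0$. The choice $w(t)=Lt$ gives the usual moduli $a_0+L(s+t)$ and $a+L(s+t)$. The choice $w(t)=Lt^p$, $0<p<1$, gives Hölder moduli.

When (C1) holds, put

$$q_*=\frac{\gamma a}{1-\gamma\ell(t^*)},$$

so that (C2) means $q_*<1$.

**Theorem 3.** *Let the moduli have the form (5).*

*(a) If $\psi(t)>t$ whenever $|\alpha|\gamma\eta\le t\le R$, then $k$-convergence fails for all large $k$.*

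*(b) If (C1) holds, $a>0$ and $q_*^{k-1}|1+\alpha+\alpha q_*|>1$, then the data are not $k$-convergent.*

*(c) If (C1) holds and $q_*>1$, then $k$-convergence fails for all large $k$.*

**Proof.** Let $W$ be the odd extension of $w$, and set

$$g(t)=\int_0^tW(2s+\eta)\,ds,\qquad g[s,t]=\int_0^1W\big(2\vartheta s+2(1-\vartheta)t+\eta\big)\,d\vartheta .$$

Then $g[s,t]$ is a divided difference of $g$, and $\psi(t)=\gamma(\eta+a_0t+g(t))$ for $t\ge0$. We claim that

$$|g[s,t]|\le w(|s+t+\eta|),\qquad |g[s,t]-g[s',t']|\le2w\Big(\frac{|s-s'|+|t-t'|}{2}\Big).\tag{6}$$

The number $g[s,t]$ is the mean of $W$ over an interval with midpoint $m=s+t+\eta$. By oddness we may take $m\ge0$. For $v\ge0$ we have $0\le W(m+v)+W(m-v)\le2w(m)$, by concavity if $v\le m$ and by subadditivity if $v>m$. This proves the first bound. Concavity also gives $|W(u)-W(v)|\le2w(|u-v|/2)$, and Jensen's inequality then gives the second.

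(a) The sequence (4) satisfies $u_J>R$ for some $J$. Take $X=D=\mathbb R^J$ with the maximum norm, and start at the origin. Let $G(t)=g(t)+a_0\max\{t,0\}$. Let $e=-1$ if $\alpha>0$, and $e=1$ otherwise. For $\xi\in\mathbb R^J$ define

$$F_1(\xi)=-\eta+e\,\xi_1/\gamma,\qquad F_{i+1}(\xi)=-\eta+\xi_{i+1}/\gamma-G(\xi_i).$$

Use the scalar divided differences of $G$, assigning to $\max\{t,0\}$ the slope $0$ at coincident points. We have $\hat x_0=-\eta(1,\dots,1)$ and $G[0,-\eta]=0$. Hence $A_0=\gamma^{-1}\operatorname{diag}(e,1,\dots,1)$, and (6) gives (H1)–(H3).

The first coordinate of $x_0^{(1)}$ is $u_1$. Each later substep of the first cycle replaces $\xi_{i+1}$ by $\gamma(\eta+G(\xi_i))$. So the $j$-th coordinate of $x_0^{(j)}$ is $u_j$ for $j\le J$. For every $k\ge J$, the method leaves $\Omega$.

(b) Replace $w$ by its piecewise linear interpolant on a fine grid of $[0,2R+\eta]$, continued as a constant. This decreases the moduli, preserves (C1), and changes $t^*$ and $q_*$ arbitrarily little. We may therefore assume that $g$ consists of finitely many polynomial pieces.

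The function $\varphi_0(t)=-\eta+t/\gamma-a_0t-g(t)$ vanishes at $t^*$, with derivative $m_*=1/\gamma-\ell(t^*)>0$. For small $\varepsilon\in(0,a_0/2)$, the function $\varphi_0(t)+\varepsilon t$ has a zero $t_\varepsilon<t^*$, and $t_\varepsilon\to t^*$ as $\varepsilon\to0$. Put $c=t_\varepsilon-\varepsilon>0$ and

$$\chi(t)=(\varepsilon-a_0)t+(a-\varepsilon)\max\{t-c,0\},\qquad \varphi(t)=-\eta+t/\gamma+\chi(t)-g(t).$$

Since $\varphi(c)<0<\varphi(t_\varepsilon)$, the function $\varphi$ has a zero $\bar t\in(c,t_\varepsilon)$.

Take $X=D=\mathbb R^2$ with the $\ell_1$ norm, start at the origin, and define

$$F(\xi)=\big(\xi_2/\gamma,\ -\eta+\xi_1/\gamma+\chi(\xi_1)-g(\xi_1+\xi_2)\big),$$

$$[\xi,\zeta;F]h=\Big(h_2/\gamma,\ \big(1/\gamma+\nu(\xi_1,\zeta_1)\big)h_1-g[\xi_1+\xi_2,\zeta_1+\zeta_2](h_1+h_2)\Big).$$

Here $\nu(s,t)$ is the difference quotient of $\chi$ when $s\ne t$. Any values of $\nu(t,t)$ give a divided difference of $F$. We shall choose

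$$\nu(0,0)\in[0,\varepsilon],\qquad \nu(t,t)\in[\varepsilon-a_0,\,2\varepsilon-a_0]\quad(t\ne0).$$

All values of $\nu$ then lie in $[\varepsilon-a_0,\max\{a-a_0,\varepsilon\}]$. They differ from each other by at most $a$, and from $\nu(0,0)$ by at most $a_0$. Also $\hat x_0=(0,-\eta)$ and $A_0h=(h_2/\gamma,(1/\gamma+\nu(0,0))h_1)$. By (6), conditions (H1)–(H3) hold, with (H2) and (H3) valid on all of $X$. By Theorem 2, the zero nearest to $x_0$ is $(\bar t,0)$.

Since $F(s,0)=(0,\varphi(s))$, a cycle starting at $(t,0)$ stays on the first axis. Its substeps are

$$s\mapsto s+\alpha\varphi(s)/d\quad\text{and}\quad s\mapsto s-\varphi(s)/d,\qquad d=1/\gamma+\nu(t,t)-g[t,t+\varphi(t)],$$

provided that $d\ne0$. Fix $t\ne\bar t$. For each choice of the polynomial pieces of $\varphi$ used in the $k$ substeps, the result of the cycle is a polynomial in $1/d$ with constant term $t$. So only finitely many values of $d$ lead to $\bar t$. Choose $\nu(t,t)$ to avoid these values and $d=0$. Then no iterate $x_n$ equals $(\bar t,0)$.

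If $\varepsilon$ is small, and then $s$ and $t$ are close enough to $\bar t$, the number $d$ is as close as we wish to $m_*$, and $\varphi(s)/(s-\bar t)$ is as close as we wish to $m_*+a$. Since $q_*=a/m_*$, a cycle starting near $\bar t$ multiplies $t-\bar t$ by a number close to

$$(1+\alpha+\alpha q_*)(-q_*)^{k-1}.$$

This has modulus greater than $1$. Thus the zero is repelling and is never reached, so the iterates do not converge to it.

(c) If $1+\alpha+\alpha q_*\ne0$, apply (b). Otherwise, first multiply $a_0$ and $a$ by a common factor slightly less than $1$. This decreases the moduli, preserves (C1) and $q_*>1$, and strictly decreases $q_*$. □

**Corollary 1.** *Let the moduli have the form (5).*

*(i) Exclude the equality cases $\min_{[|\alpha|\gamma\eta,R]}(\psi(t)-t)=0$ and $q_*=1$. Then the data are $k$-convergent for all large $k$ if and only if (C1) and (C2) hold.*

*(ii) Let $w=0$, $0<\gamma a_0<1$, $\alpha\notin(-1,0)$ and $k\ge1$. Put $q=\gamma a/(1-\gamma a_0)$ and $\mu=q^{k-1}(|1+\alpha|+|\alpha|q)$. If $\mu<1$, the data are $k$-convergent for all large $R$. If $\mu>1$, they are not $k$-convergent for any $R$.*

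**Proof.** Part (i) combines Theorems 2 and 3.

In (ii), (C1) holds with $T=R$ for large $R$. If $\mu<1$, then $q<1$, because $|1+\alpha|+|\alpha|\ge1$. So Lemma 1 applies with $N=0$ when $\sigma$ and $R$ are large. If $\mu>1$, note that $q_*=q$ and $|1+\alpha+\alpha q|=|1+\alpha|+|\alpha|q$. Theorem 3(b) gives a problem on all of $\mathbb R^2$ whose iterates do not converge to its only zero. □

**Remark 2.** Take $k=2$, $\alpha=1/10$, $\gamma=3/4$, $\omega_0\equiv2/5$, $\omega\equiv4/5$ and $D=\mathbb R^2$. The parameters of [1] are then

$$b_0=1.13,\quad \hat\gamma=0.8475,\quad \delta_0=0.339,\quad \gamma_1=15/14,\quad b_1=0.8339,\quad \lambda<0.9,$$

where $\hat\gamma$ is the quantity called $\gamma$ there. The problem in Theorem 3(b) has bounded divided differences, so it satisfies (A.1)–(A.7) of [1]. However, $q=6/7$ and $\mu=498/490>1$, and the method does not converge to a solution. Hence Theorem 1 of [1] needs an additional hypothesis for general $\alpha$.

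## 4 Lipschitz divided differences

Let $\omega_0(s,t)=\omega(s,t)=L(s+t)$ with $L>0$, and put

$$\tau_*=\sqrt{1+1/\gamma}-1,\qquad\text{so that}\qquad 1/\gamma=\tau_*^2+2\tau_*.$$

Condition (C2) follows from (C1). Substituting $T=\lambda\gamma\eta$ and optimizing over $\lambda\ge|\alpha|$, we find that (C1) holds for large $R$ exactly when

$$L\eta<\frac{\lambda-1}{\gamma\lambda(1+\gamma\lambda)},\qquad \lambda=\max\{|\alpha|,\,2+\tau_*\}.\tag{7}$$

For $|\alpha|\le2+\tau_*$, this reads $L\eta<\tau_*^2$. Beyond $\tau_*^2$ a solution need not exist. Indeed, the function

$$F(t)=-\eta+t/\gamma-Lt(t+\eta),\qquad x_0=0,\tag{8}$$

satisfies (H1)–(H3) and has no real zero when $L\eta$ is slightly larger than $\tau_*^2$.

The next theorem shows how little is lost by using a finite $k$. Its proof compares (1) with a frozen Newton iteration, which preserves Kantorovich's condition exactly. That invariance is classical; see Potra and Pták [9], and the invariant sets used by Ferreira and Svaiter [10] for Newton's method.

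**Theorem 4.** *Let $\omega_0=\omega=L(s+t)$, and fix $\gamma$, $L$ and $R\ge2\tau_*/L$.*

*(a) If $|\alpha|<2$, then for every integer $N\ge1$ there is $k_0=k_0(\alpha,\gamma,N)$ such that the data are $k$-convergent whenever*

$$k\ge k_0\qquad\text{and}\qquad L\eta\le\tau_*^2-k^{-N}.$$

*(b) If $2<|\alpha|<2+\tau_*$, then for all large $k$ the data with $L\eta=\tau_*^2-k^{-3}$ are not $k$-convergent.*

**Proof.** Replacing $F(x)$ by $LF(x/L)$, we may assume that $L=1$. Write $F'(x)=[x,x;F]$.

(a) *Step 1: a reference iteration.* Call $(z,B,\tau,c)$ a *base* if $\tau>0$, $c\in\{\gamma\tau_*,1/2\}$, $\bar U(z,\tau)\subseteq\bar U(x_0,\tau_*)$, $\|F(z)\|\le\tau^2$, $\|B^{-1}\|\le c/\tau$, and

$$\|[u,v;F]-B\|\le\tau/c-2\tau+\|u-z\|+\|v-z\|\qquad(u,v\in\Omega).\tag{9}$$

Note that $\gamma\tau_*=1/(2+\tau_*)<1/2$. Since $\eta\le\tau_*^2$, (H1) and (H2) show that $(x_0,A_0,\tau_*,\gamma\tau_*)$ is a base.

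Given a base, let $S(u)=u-B^{-1}F(u)$. If $u,v\in\Omega$, $\|u-z\|\le s\tau$ and $\|v-z\|\le s'\tau$, then (9) gives

$$\|S(u)-S(v)\|\le\big(1-c(2-s-s')\big)\|u-v\|,\qquad \|S(u)-z\|\le\tau\big(s+c(1-s)^2\big).\tag{10}$$

The second bound follows from the first with $v=z$, because $\|S(z)-z\|\le c\tau$.

Put $p_0=1$, $p_{i+1}=p_i-cp_i^2$ and $\kappa_i=1-c(p_i+p_{i+1})$. Then

$$0<p_i\le\frac1{1+ci},\qquad \kappa_i=\frac{p_{i+1}^2}{p_i^2}\ge\frac14 .$$

Let $z_0=z$ and $z_{i+1}=S(z_i)$. Since $F(z_{i+1})=([z_{i+1},z_i;F]-B)(z_{i+1}-z_i)$, induction gives

$$\|z_i-z\|\le\tau(1-p_i),\qquad \|F(z_i)\|\le\tau^2p_i^2,\qquad \|z_{i+1}-z_i\|\le\tau(p_i-p_{i+1}).$$

By (9) and the Banach lemma, $\|F'(z_i)^{-1}\|\le1/(2\tau p_i)$. With (H3), this shows that $(z_i,F'(z_i),\tau p_i,1/2)$ is again a base.

The sequence $(z_i)$ converges to a zero in $\bar U(z,\tau)$. Condition (C1) holds with $T=\tau_*$, so this zero is the point $x^*$ of Theorem 2. Thus $\|z-x^*\|\le\tau$ for every base.

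*Step 2: one cycle.* Suppose that $x_n\in\Omega$, that $A_n$ is defined, and that some base satisfies

$$\|x_n-z\|\le M\tau/k,\qquad \|A_n-B\|\le M\tau/k.\tag{11}$$

In this step, $C$, the implied constants and the lower bound on $k$ depend only on $M,\alpha,\gamma$. We claim that $x_{n+1}$ is defined, that the substeps lie in $\bar U(z,\tau)$, and that some base $(z',F'(z'),\tau',1/2)$ satisfies

$$\tau'\le C\tau/k,\qquad \|x_{n+1}-z'\|\le C\tau'/k,\qquad \|F(x_{n+1})\|\le C\tau'^2.\tag{12}$$

By (11), $\|A_n^{-1}\|\le(c/\tau)(1+O(1/k))$. By (9), $\|A_n^{-1}[u,z;F]\|\le C$ for $u\in\bar U(z,\tau)$. For such $u$ it follows that

$$\|A_n^{-1}F(u)\|\le c\tau(1+O(1/k))+C\|u-z\|.\tag{13}$$

Hence $\|x_n^{(1)}-z\|\le\tau(|\alpha|c+O(1/k))$. Since $|\alpha|c<1$, we can fix $m\ge1$ with $|\alpha|c<1-p_m$. Then $\|x_n^{(1)}-z\|\le\tau(1-p_m)$ for large $k$.

Renumber the substeps as $v_i=x_n^{(i-m+1)}$, for $m\le i\le I:=m+k-1$, and put

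$$d_i=\frac{\|A_n^{-1}F(v_i)\|}{\tau},\qquad \varepsilon_i=\max\Big\{0,\frac{\|v_i-z\|}{\tau}-1+p_i\Big\},\qquad \delta_i=\frac{\|v_i-z_i\|}{\tau}.$$

We have $\varepsilon_m=0$, $\delta_m\le2$ and, by (13), $d_m\le C$. The method satisfies

$$v_{i+1}=S(v_i)+B^{-1}(B-A_n)(v_{i+1}-v_i),\qquad F(v_{i+1})=([v_{i+1},v_i;F]-A_n)(v_{i+1}-v_i).$$

If $v_i\in\Omega$, the first identity, (10) and $1-2cp_i\le\kappa_i$ give

$$\varepsilon_{i+1}\le(\kappa_i+\varepsilon_i)\varepsilon_i+Md_i/k,\qquad \delta_{i+1}\le(\kappa_i+\varepsilon_i)\delta_i+Md_i/k.\tag{14}$$

If also $v_{i+1}\in\Omega$, the second identity and (9) give

$$d_{i+1}\le(\kappa_i+\varepsilon_i+\varepsilon_{i+1}+M/k)(1+O(1/k))\,d_i.\tag{15}$$

We prove by induction that $\varepsilon_i\le p_i/\sqrt k$, which implies $v_i\in\bar U(z,\tau)$. Assume this up to an index $i<I$. Then $\sum_{l=m}^i\varepsilon_l=O(k^{-1/2}\log k)\le1$. Since $\kappa_l\ge1/4$ and there are fewer than $k$ factors, a product of consecutive multipliers in (14) or (15) is at most $C$ times the product of the corresponding $\kappa_l$. The latter product telescopes. Hence $d_l\le Cp_l^2$ for $l\le i$, and

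$$\varepsilon_{i+1}\le\frac Ck\sum_{l=m}^ip_l^2\,\frac{p_{i+1}^2}{p_{l+1}^2}\le\frac{C(i+1)p_{i+1}^2}{k}\le\frac{Cp_{i+1}}k .$$

The constants do not depend on $i$ or $k$, so the induction closes for large $k$.

The same summation gives $\delta_I\le Cp_I^2+Cp_I/k\le Cp_I/k$, since $p_I\le1/(ck)$. Also $\|F(v_I)\|\le C\tau^2d_{I-1}\le C\tau^2p_I^2$. So (12) holds with $z'=z_I$ and $\tau'=\tau p_I$.

For large $k$, the point $x_{n+1}+F(x_{n+1})$ lies in $\Omega$. Since $\tau'\le C\tau_*/k$, condition (H3) gives

$$\|A_{n+1}-F'(z')\|\le2\|x_{n+1}-z'\|+\|F(x_{n+1})\|\le C\tau'/k .$$

Thus (11) holds for $n+1$, with a new constant $M$.

*Step 3: conclusion.* Condition (11) holds for $n=0$ and the initial base. Apply Step 2 exactly $N$ times. With constants depending only on $\alpha,\gamma,N$, we obtain

$$x_N\in\bar U(x_0,\tau_*),\qquad \|x_N-x^*\|=O(k^{-N}),\qquad \|F(x_N)\|=O(k^{-2N}).$$

Let $\Delta=(1/\gamma-\eta)^2-4\eta$. Then $\Delta\ge4(\tau_*^2-\eta)\ge4k^{-N}$ and $1/\gamma-\eta-2t^*=\sqrt\Delta$. By (H2) and the Banach lemma,

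$$\|F'(x^*)^{-1}\|\le\Delta^{-1/2}\le k^{N/2}/2.$$

Since $\|A_N-F'(x^*)\|=O(k^{-N})$, we get $\|A_N^{-1}\|\le k^{N/2}$ for large $k$.

Regard $x_N$ as a new starting point. Conditions (H1)–(H3) hold there with the same moduli, and with $k^{N/2}$, $Ck^{-2N}$, $\tau_*$ in place of $\gamma,\eta,R$. Apply Lemma 1 at index $0$ with $\sigma=k^{-N}$. The numbers $b$ and $q$ are $O(k^{-N/2})$, $\mu\to0$, and $\Lambda\beta r_0=O(k^{-3N/2})=o(\sigma)$. So, for large $k$, the method stays in $\Omega$ and converges to a zero $\tilde x$ with $\|\tilde x-x^*\|=O(k^{-N})$. Finally, $\|[\tilde x,x^*;F]-F'(x^*)\|<\sqrt\Delta$. Hence $[\tilde x,x^*;F]$ is invertible, and $\tilde x=x^*$.

(b) Use (8) with $\eta=\tau_*^2-k^{-3}$. Put $m=(1/\gamma-\eta)/2$, $p=m-t$ and $\varepsilon^2=m^2-\eta=O(k^{-3})$. Then $F=\varepsilon^2-p^2$.

After the first substep, $p=p_*+O(k^{-3})$, where $p_*=\tau_*(1+\alpha/(2+\tau_*))\in(0,1/\gamma)$. The other substeps of the first cycle apply $p\mapsto p-\gamma p^2+\gamma\varepsilon^2$, which is a nonexpansive self-map of $[0,1/\gamma]$. The orbit of $p_*$ under $p\mapsto p-\gamma p^2$ is asymptotic to $1/(\gamma j)$, and the accumulated perturbation is $O(k^{-2})$. Hence $P:=m-x_1\sim1/(\gamma k)$, and $\varepsilon=o(P)$.

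In the second cycle, $A_1=2P+P^2-\varepsilon^2=(2+o(1))P$. The first two substeps give, in turn,

$$p=(1+\alpha/2+o(1))P,\qquad p=\tfrac12(1-\alpha^2/4+o(1))P<0 .$$

Each later substep $p\mapsto p-(p^2-\varepsilon^2)/A_1$ multiplies $|p|$ by at least a fixed number greater than $1$. For large $k$, the method therefore leaves $\Omega$. □

**Remark 3.** We have not determined the exact threshold for a fixed $k$ when $w\ne0$. In particular, Theorem 4 does not say whether the term $k^{-N}$ can be removed, and it does not cover $|\alpha|=2$.

## 5 Application to nonlinear systems

### 5.1 R-order of convergence

Assume (H1)–(H3), the hypotheses of Lemma 1, and $\omega(s,t)\le L(s+t)^p$ with $0<p\le1$. Then $s_{n,j}=O(r_n)$ and $\|x_n-x^*\|=O(r_n)$, and the values of $K_n$ in (2) are $O(r_n^p)$. Therefore

$$r_{n+1}=O\big(r_n^{1+(k-1)p}\big)\ \text{ for all }\alpha,\qquad r_{n+1}=O\big(r_n^{1+kp}\big)\ \text{ for }\alpha=-1 .$$

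For $p=1$, the R-order is at least $k$, and at least $k+1$ if $\alpha=-1$. The value $\alpha=1$ does not in general give this extra unit. For $F(t)=t+t^2$ and $k=2$, it gives $x_{n+1}=2x_n^2+O(x_n^3)$.

### 5.2 A conservative problem

Consider the discretization of $x''+1+x^3=0$, $x(0)=x(1)=0$, used in [1]:

$$F(\xi)=Q\xi+h^2(1+\xi_i^3)_{i=1}^{20},\qquad Q=\operatorname{tridiag}(1,-2,1),\qquad h=1/21 .$$

We use the maximum norm, $x_0=0$, $R=1/2$, and

$$[\xi,\zeta;F]=Q+h^2\operatorname{diag}(\xi_i^2+\xi_i\zeta_i+\zeta_i^2).$$

Here $\|Q^{-1}\|=55$ and $A_0=Q+h^6I$, so $54<\|A_0^{-1}\|<56$. On $\Omega$ we have $0\le\xi_i^2+\xi_i\zeta_i+\zeta_i^2\le3/4$. Thus (H1)–(H3) hold with $\gamma=56$, $\eta=1/441$ and $\omega_0=\omega\equiv1/588$.

Apply Lemma 1 with $N=0$ and $\sigma=0.45$, so that $\sigma+\eta<R$. We get $q=2/19$ and $\beta\eta=8/57$. For $|\alpha|\le2$ and $k\ge2$,

$$\mu\le\frac{122}{361},\qquad \Lambda\beta\eta\le\frac{16}{57}<0.29<(1-\mu)\sigma .$$

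So method (1) converges from $x_0=0$ for every $k\ge2$ and every $\alpha\in[-2,2]$. At the same starting point, condition (A.5) of [1] can hold only if $|1+\alpha|<1/54$.
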